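\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ml}[2]{\mathcal{L}(#1\to #2)}

\title{The Worst-Case Maximal Leakage of the Last Iterate\\ of Noisy, Iterative Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximal leakage from a training set to the last iterate of a noisy, iterative algorithm such as Stochastic Gradient Langevin Dynamics (SGLD). For updates bounded in $L_2$-norm and Gaussian noise, Issa, Esposito and Gastpar bounded it by a sum with one term per iteration. We compute the worst case exactly, for every dimension $d$ and every schedule of step sizes, noise levels and weight decay. It is strictly below their bound whenever the number of iterations $T$ is at least two. With constant parameters it grows like $\sqrt T$ and then like $\log T$, rather than linearly, and with weight decay it is bounded in $T$. For SGLD it also stays bounded as the discretization is refined. When the iteration contains nonlinear Lipschitz maps, such as projections, we determine the worst case within a factor of $1+O(1/d)$. Finally, we treat updates bounded in $L_\infty$-norm, and show that in the $L_2$ case with $d\ge2$ no noise of the same variance improves on Gaussian noise by more than a constant factor.
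\end{abstract}

\section{Introduction}

A learning algorithm is fitted to one sample and then used on others, so one would like to know how far its training error can be trusted. The information-theoretic answer \cite{RZ,XR} is that an output which reveals little about the training set $S$ cannot overfit it by much. When information is measured by maximal leakage \cite{IWK}, the probability of a large generalization error decays exponentially in the sample size \cite{EGI}.

Issa, Esposito and Gastpar \cite{IEG} applied this approach to the noisy, iterative algorithms of Pensia, Jog and Loh \cite{PJL}. Their main theorem concerns updates of Euclidean norm at most $\eta_tL$, perturbed by $\N(0,\sigma_t^2I_d)$ noise. It evaluates the leakage of one step and sums over the $T$ steps. With constant parameters and $a=\eta L/\sigma$, the resulting bound is of order
\begin{equation}\label{eq:intro-old}
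T\,d\,\log\big(1+a/\sqrt d\big).
\end{equation}
This accounts for the entire trajectory, although the hypothesis returned is usually the last iterate $W_T$. We show that the worst-case leakage of $W_T$ for noisy gradient descent is of order
\begin{equation}\label{eq:intro-new}
d\,\log\big(1+a\sqrt{T/d}\big).
\end{equation}
No convexity or smoothness of the loss is needed. For SGLD run over a fixed time horizon, $a^2T$ is fixed. Thus \eqref{eq:intro-old} diverges as the step size tends to zero, while \eqref{eq:intro-new} does not change.

Our contributions are the following:
\begin{itemize}
\item we give an exact formula for the worst-case value of $\ml{S}{W_T}$ when the data-independent part of the iteration is $w\mapsto\gamma_tw$, and an algorithm that attains it. The bound of \cite{IEG} is the limit of this formula as $\gamma_t\to\infty$, whereas SGLD has $\gamma_t=1$;
\item for arbitrary $\gamma_t$-Lipschitz maps, we prove an upper bound that is tight within a factor of $7/4$ in every dimension, and within $d/(d-2)$ for $d\ge3$, uniformly over $T$ and all schedules;
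\item we deduce closed-form bounds, extend the results to $L_\infty$-bounded updates, and bound what can be gained by changing the noise distribution.
\end{itemize}

\subsection{Related Work}

The closest work is \cite{IEG}, which to our knowledge gives the best previous maximal leakage bound for this class of algorithms. The one-step Gaussian integral is a Wills functional, which Mourtada \cite{Mou} studied for general input sets. More recent work bounds the maximal leakage of differentially private algorithms on finite alphabets \cite{LSWG}, optimizes the noise of a single scalar step \cite{Paa}, and bounds the approximate max-information of DP-SGD by composition over steps \cite{LCZ}. Time-independent bounds on the expected generalization error of SGLD are known for smooth, dissipative losses \cite{FR,FF}.

The idea that later noise hides earlier updates underlies privacy amplification by iteration \cite{FMTT,AT}. Our Lemma~\ref{lem:type} is modeled on the shift-reduction and contraction lemmas of \cite{FMTT}. Those lemmas compare two runs with contractive updates, using R\'enyi divergences that are infinite at order infinity for Gaussian noise. We have to dominate all runs by a single measure. For the differential privacy of DP-SGD with general losses, hiding the intermediate iterates need not help at all \cite{Ann}.

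In continuous time, it is known that a bounded drift maximizes the density of a diffusion at a point by heading for that point; see Qian and Zheng \cite{QZ} and Ba\~nos and Kr\"uhner \cite{BK}. Our extremal algorithm is the discrete version of that control. The associated equation is $\partial_tu=\Delta u+|\nabla u|$. Its large-time growth of mass was studied in \cite{LS}, and that of a lattice analogue in \cite{HW}. What we add is an evaluation of the corresponding integral in discrete time, estimates that are tight uniformly in the dimension and the schedule, and the treatment of nonlinear maps.

\section{Preliminaries, Setup, and a General Bound}

\subsection{Preliminaries}

\subsubsection{Information Measures}

Logarithms are natural. The maximal leakage from $X$ to $Y$ equals Sibson's mutual information of order infinity \cite{IWK}:
\[
\ml{X}{Y}=\log\E_{P_Y}\Big[\operatorname*{ess\,sup}_{P_X}\frac{\dd P_{XY}}{\dd(P_XP_Y)}\Big],
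\]
with value $\infty$ if the derivative does not exist. It is at least $I(X;Y)$, and post-processing of $Y$ cannot increase it. For $Y\in\R^d$ we use two consequences of this formula. If $\Pr(Y\in A\mid X)\le\int_A\Phi$ almost surely for every Borel set $A$, then
\begin{equation}\label{eq:dominate}
\ml{X}{Y}\le\log\int\Phi(y)\,\dd y.
\end{equation}
If $X$ is discrete and $Y$ has conditional densities $f(y\mid x)$, then
\begin{equation}\label{eq:discrete}
\ml{X}{Y}=\log\int\sup_{x:\,P_X(x)>0}f(y\mid x)\,\dd y.
\end{equation}

\subsubsection{Learning Setting}

The training set $S=(Z_1,\dots,Z_n)$ has i.i.d.\ entries with law $P$, and the algorithm returns $W\in\R^d$. For a loss $\ell$, put
\[
\text{gen-err}(W,S)=\int\ell(W,z)\,P(\dd z)-\frac1n\sum_{i=1}^n\ell(W,Z_i).
\]
If $\ell(w,Z)$ is $\omega^2$-sub-Gaussian for each $w$, then by \cite{EGI}, for every $\varepsilon>0$,
\begin{equation}\label{eq:gen}
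\Pr\big(|\text{gen-err}(W,S)|\ge\varepsilon\big)\le2\exp\Big(\ml{S}{W}-\frac{n\varepsilon^2}{2\omega^2}\Big).
\end{equation}

\subsection{Problem Setup}

The iterates lie in $\R^d$ and obey
\begin{equation}\label{eq:iteration}
W_t=g_t(W_{t-1})+U_t+\xi_t,\qquad t=1,\dots,T,
\end{equation}
where $g_t$ is a deterministic map, $U_t$ is the update and $\xi_t$ is the noise. All parameters $\eta_t,L,\sigma_t,\gamma_t$ below are positive.
\begin{itemize}
\item \textbf{Assumption 1 (Fresh Noise):} There is a filtration $(\F_t)_{t=0}^T$ such that $U_t$ is $\F_{t-1}$-measurable, and $\xi_t$ is $\F_t$-measurable and independent of $\F_{t-1}$. The variables $S$ and $W_0$ are independent and $\F_0$-measurable.
\item \textbf{Assumption 2 ($L_p$-Boundedness):} $\|U_t\|_p\le\eta_tL$.
\item \textbf{Assumption 3 (Lipschitz Maps):} $g_t$ is $\gamma_t$-Lipschitz in the Euclidean norm.
\end{itemize}
The model of \cite{PJL,IEG} has $g_t=g$ and $U_t=-\eta_tF(W_{t-1},Z_t)$, where $\|F\|_p\le L$ and $Z_t$ is the data used at step $t$. Assumption~1 also allows momentum and adaptive sampling. Assumption~3 is not made in \cite{IEG}, and it places no restriction on $F$. We call $g_t(w)=\gamma_tw$ the \emph{linear case}. It includes SGLD, with or without weight decay.

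The result we improve is the following.

\begin{theorem}[{\cite[Section 3]{IEG}}]\label{thm:IEG}
In the model of \cite{IEG} with $p=2$ and $\xi_t\sim\N(0,\sigma_t^2I_d)$, any function $W$ of $(W_1,\dots,W_T)$ satisfies
\begin{equation}\label{eq:M}
\ml{S}{W}\le M_d:=\sum_{t=1}^T\log\E\Big(1+\frac{\eta_tL}{\sigma_t\|G\|_2}\Big)^d,\qquad G\sim\N(0,I_{d+2}).
\end{equation}
\end{theorem}

We have rewritten the bound. The binomial theorem and $\E\|G\|_2^{-k}=2^{-k/2}\Gamma(\frac{d+2-k}2)/\Gamma(\frac{d+2}2)$ give
\[
\E\Big(1+\frac a{\|G\|_2}\Big)^d=\frac{(a/\sqrt2)^d}{\Gamma(\frac d2+1)}+\frac1{\Gamma(\frac d2)}\sum_{i=0}^{d-1}\binom{d-1}i\Gamma\Big(\frac{i+1}2\Big)\Big(\frac a{\sqrt2}\Big)^{d-1-i},
\]
which is the expression in \cite{IEG}. By Jensen's inequality its logarithm is at least $d\log(1+a/\sqrt{d+2})$. In particular, $M_d$ does not vanish as $d\to\infty$, contrary to a remark made there.

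\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, and $\clip_r$ for the projection onto the closed ball of radius $r$ about the origin. Define
\[
c_t=\prod_{j>t}\gamma_j,\qquad r_t=c_t\eta_tL,\qquad \tau_t=c_t\sigma_t,\qquad R_t=\sum_{j\ge t}r_j,\qquad \Sigma_t^2=\sum_{j\ge t}\tau_j^2,
\]
where indices run up to $T$. The process $c_tW_t$ has the same last iterate as $W_t$. It satisfies \eqref{eq:iteration} with updates $c_tU_t$, noise $c_t\xi_t$, and the $1$-Lipschitz maps $x\mapsto c_tg_t(x/c_{t-1})$. \emph{All proofs use these rescaled coordinates.} In them $\|U_t\|_p\le r_t$, Gaussian noise has covariance $\tau_t^2I_d$, and in the linear case $g_t$ is the identity.

Our results involve two quantities. Let $G_1,\dots,G_T$ be independent standard Gaussian vectors in $\R^{d+2}$. Starting from $\bar Y_{T+1}=0$, define a walk backwards in time by
\begin{equation}\label{eq:walk}
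Y_t=\bar Y_{t+1}+\tau_tG_t,\qquad \bar Y_t=\Big(1+\frac{r_t}{\|Y_t\|}\Big)Y_t.
\end{equation}
Thus each Gaussian step is followed by an outward push of length $r_t$. The first quantity is
\begin{equation}\label{eq:Lambda}
\Lambda_d=\log\E\prod_{t=1}^T\Big(1+\frac{r_t}{\|Y_t\|}\Big)^d.
\end{equation}
The second is $B_d=\inf_{\delta\in(0,\infty)^T}J_d(\delta)$, where
\begin{equation}\label{eq:B}
J_d(\delta)=\sum_{t=1}^T\Big[\frac d2\log\Big(1+\frac{\delta_t}{s_t}\Big)+\frac{r_t^2}{2\delta_t}\Big],\qquad s_t=\Sigma_t^2+\sum_{j>t}\delta_j.
\end{equation}

\subsection{General Bound}

A \emph{kernel} is a bounded continuous function $\R^d\times\R^d\to[0,\infty)$. In this subsection $\xi_T$ has a bounded continuous density $f_T$, and the noise is otherwise arbitrary. In rescaled coordinates, define kernels by $K_T(x,y)=f_T(y-x)$ and
\begin{equation}\label{eq:kernels}
\bar K_t(x,y)=\sup_{\|u\|_p\le r_t}K_t(g_t(x)+u,y),\qquad K_{t-1}(x,y)=\E\,\bar K_t(x+\xi_{t-1},y).
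\end{equation}

\begin{proposition}\label{prop:general}
Under Assumptions 1--3,
\[
\ml{S}{W_T}\le\log\sup_x\int\bar K_1(x,y)\,\dd y.
\]
\end{proposition}

This replaces the chain rule used in \cite{IEG}. The maximizing update in \eqref{eq:kernels} may depend on the final point $y$, but it cannot depend on the intervening noise.

\begin{proof}
We show by backward induction that, for every Borel set $A$,
\begin{equation}\label{eq:conditional}
\Pr(W_T\in A\mid\F_{t-1})\le\int_AK_t(g_t(W_{t-1})+U_t,y)\,\dd y\le\int_A\bar K_t(W_{t-1},y)\,\dd y.
\end{equation}
The second inequality follows from Assumption~2. The first is an equality for $t=T$. For $t<T$, condition \eqref{eq:conditional} at time $t+1$ on $\F_{t-1}$, and use the identity
\[
\E[\bar K_{t+1}(W_t,y)\mid\F_{t-1}]=K_t(g_t(W_{t-1})+U_t,y),
\]
which holds by Assumption~1. Since $W_0$ is independent of $S$, the case $t=1$ lets us apply \eqref{eq:dominate} with $\Phi(y)=\E\bar K_1(W_0,y)$.
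\end{proof}

All our lower bounds come from one algorithm in the linear case, which we call the \emph{steering algorithm}. Let $P$ give positive mass to every point of $\mathbb Q^d\times\{1,\dots,T\}$. Let $n\ge T$ and $W_0=0$. In the original coordinates, step $t$ uses the $t$-th sample and sets
\[
U_t=-\eta_tF(W_{t-1},Z_t),\qquad F(w,(z,j))=\eta_j^{-1}\clip_{\eta_jL}(\gamma_jw-z/c_j).
\]
Then $\|F\|\le L$, and $F$ is the gradient in $w$ of a convex Huber loss. If $\gamma_t=1$ and $\eta_t$ is constant, the label $j$ can be dropped, and this is clipped gradient descent for estimating a mean. In that case the next proof works for every $n\ge1$ and every sampling rule, using the training set $(z,\dots,z)$.

\begin{lemma}\label{lem:steer}
In rescaled coordinates, put $k_T(x)=f_T(-x)$ and
\[
\bar k_t(x)=k_t(x-\clip_{r_t}x),\qquad k_{t-1}(x)=\E\,\bar k_t(x+\xi_{t-1}).
\]
The steering algorithm satisfies $\ml{S}{W_T}\ge\log\int\bar k_1$.
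\end{lemma}

\begin{proof}
For $z\in\R^d$, let $W_0^z=0$ and $W_t^z=W_{t-1}^z-\clip_{r_t}(W_{t-1}^z-z)+\xi_t$. If $z\in\mathbb Q^d$, this is the run on a training set beginning with $(z,1),\dots,(z,T)$, and such a set has positive probability. The density of $W_T^z$ is
\[
f^z(y)=\E f_T\big(y-W_{T-1}^z+\clip_{r_T}(W_{T-1}^z-z)\big).
\]
It is continuous in $z$ by dominated convergence, so $\sup_{z\in\mathbb Q^d}f^z(y)\ge f^y(y)$. Integrating out one noise variable at a time gives
\[
f^y(y)=\E\bar k_T(W_{T-1}^y-y)=\dots=\bar k_1(-y).
\]
Now apply \eqref{eq:discrete}.
\end{proof}

\section{Boundedness in $L_2$-Norm}

We now turn to the setting of Theorem~\ref{thm:IEG}.

\begin{theorem}\label{thm:main}
Suppose Assumptions 1--3 hold with $p=2$, and $\xi_t\sim\N(0,\sigma_t^2I_d)$.
\begin{enumerate}
\item[(i)] In the linear case, $\ml{S}{W_T}\le\Lambda_d$, with equality for the steering algorithm.
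\item[(ii)] For arbitrary $\gamma_t$-Lipschitz maps, $\ml{S}{W_T}\le B_d$.
\item[(iii)] For $d\ge3$ we have $B_{d-2}\le\Lambda_d\le B_d$. For every $d\ge1$,
\[
\max\Big\{1-\frac2d,\ \frac{4d}{5d+2}\Big\}\,B_d\le\Lambda_d\le B_d.
\]
\item[(iv)] $\Lambda_d\le M_d$, and the inequality is strict for $T\ge2$. If $\gamma_t=\gamma$ for all $t$, then $\Lambda_d\to M_d$ as $\gamma\to\infty$.
\end{enumerate}
\end{theorem}

Formulas \eqref{eq:M} and \eqref{eq:Lambda} differ in one place. The former compares each update with the noise of its own step, and the latter compares it with everything accumulated from that step onward. By (iv), Theorem~\ref{thm:IEG} cannot be improved without some restriction on $g$, such as Assumption~3. For nonlinear maps we do not determine the worst case exactly; it lies between $\Lambda_d$ and $B_d$.

The theorem yields the following closed forms, which are proved in Appendix~\ref{app:closed}.

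\begin{corollary}\label{cor:closed}
Let $\kappa=R_1^2/\Sigma_1^2$.
\begin{enumerate}
\item[(a)] For every schedule, $A_d\le\Lambda_d\le B_d\le\frac52A_d$, where
\[
A_d=d\sum_{t=1}^T\log\Big(1+\frac{r_t}{\sqrt{d+2}\,\Sigma_t+R_{t+1}}\Big).
\]
\item[(b)] If all $\gamma_t\le1$ and $\eta_t/\sigma_t^2$ is non-increasing in $t$, then
\[
d\log\Big(1+\sqrt{\tfrac\kappa{d+2}}\Big)\le\Lambda_d\le B_d\le\min\Big\{2\sqrt{d\kappa},\ 2d\log\Big(1+3\sqrt{\tfrac\kappa d}\Big)\Big\}.
\]
\item[(c)] Neither leading factor $2$ in (b) can be decreased, even as a bound on $\Lambda_d$.
\end{enumerate}
\end{corollary}

For SGLD at inverse temperature $\beta$, we have $\gamma_t=1$ and $\sigma_t^2=2\eta_t/\beta$. Part (b) then applies to arbitrary step sizes, with $\kappa=\frac12\beta L^2\sum_t\eta_t$. For constant parameters and $a=\eta L/\sigma$, we have $\kappa=a^2T$ if $\gamma=1$, which gives \eqref{eq:intro-new}. If $\gamma<1$, then $\kappa\le a^2(1+\gamma)/(1-\gamma)$ for all $T$. As an illustration, $d=10^3$, $T=10^6$, $a=10^{-2}$ and $\gamma=1$ give $M_d>3\cdot10^5$ and $B_d<633$.

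Under the conditions of (b), inequality \eqref{eq:gen} becomes
\begin{equation}\label{eq:newgen}
\Pr\big(|\text{gen-err}(W_T,S)|\ge\varepsilon\big)\le2\Big(1+3\sqrt{\kappa/d}\Big)^{2d}e^{-n\varepsilon^2/(2\omega^2)}.
\end{equation}
For constant parameters the prefactor is polynomial in $T$, whereas $e^{M_d}$ is exponential in $T$. We do not claim that \eqref{eq:newgen} is the best tail bound in every regime. Composition of finite-order R\'enyi divergences \cite{Mir} gives dimension-free bounds, which can be preferable when $\kappa\lesssim d$. Their exponents grow linearly in $T$, and they do not bound maximal leakage.

\subsection{Proof of Theorem~\ref{thm:main}, parts (i) and (iv)}

We begin with (iv), which also shows that $\Lambda_d$ is finite. For $x\ne0$ and $\rho,\tau>0$,
\[
\Pr(\|x+\tau G\|\le\rho)<\Pr(\|\tau G\|\le\rho).
\]
Indeed, conditioning on the components of $G$ orthogonal to $x$ reduces this to the one-dimensional case. Hence, given $G_{t+1},\dots,G_T$, the $t$-th factor in \eqref{eq:Lambda} has expectation at most $\E(1+r_t/\|\tau_tG\|)^d$. This is strict for $t<T$, because $\bar Y_{t+1}\neq0$. Since $r_t/\tau_t=\eta_tL/\sigma_t$, integrating out $G_1,G_2,\dots$ in turn proves the inequality in (iv).

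If $\gamma_t=\gamma$, then $Y_t/c_t=\gamma^{-1}\bar Y_{t+1}/c_{t+1}+\sigma_tG_t$ for $t<T$. Backward induction shows that $Y_t/c_t\to\sigma_tG_t$ almost surely as $\gamma\to\infty$. Fatou's lemma gives $\liminf\Lambda_d\ge M_d$, which completes (iv).

For (i), let $\mathsf b_\rho$ be the uniform density on the closed ball of radius $\rho$ about $0$ in $\R^d$. Put $\Pi_t=\prod_{j\ge t}(1+r_j/\|Y_j\|)^d$, with $\Pi_{T+1}=1$. We claim that the functions of Lemma~\ref{lem:steer} are
\begin{equation}\label{eq:mixture}
k_t(x)=\E\big[\Pi_{t+1}\,\mathsf b_{\|Y_t\|}(x)\big],\qquad \bar k_t(x)=\E\big[\Pi_t\,\mathsf b_{\|\bar Y_t\|}(x)\big].
\end{equation}
We use the classical fact, due to Archimedes for $d=1$, that the first $d$ coordinates of a uniform point on the sphere of radius $\rho$ in $\R^{d+2}$ have density $\mathsf b_\rho$. The finite measures
\[
\nu_t(\cdot)=\E[\Pi_{t+1}\mathbf 1\{Y_t\in\cdot\}],\qquad\bar\nu_t(\cdot)=\E[\Pi_t\mathbf 1\{\bar Y_t\in\cdot\}]
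\]
on $\R^{d+2}$ are rotation invariant. So the right-hand sides of \eqref{eq:mixture} are the densities of their marginals on the first $d$ coordinates.

Now $\nu_T=\N(0,\tau_T^2I_{d+2})$, and $\nu_t=\bar\nu_{t+1}*\N(0,\tau_t^2I_{d+2})$ for $t<T$. Taking marginals, the first identity in \eqref{eq:mixture} holds almost everywhere for $t=T$, and also for $t<T$ once the second is known at $t+1$. It then holds everywhere, because both sides are continuous as $[0,\infty]$-valued functions. For the right-hand side this follows from monotone convergence at $x=0$. Elsewhere it follows from dominated convergence, since $\|Y_t\|$ has no atoms. The second identity at $t$ follows from the first, because
\[
\mathsf b_\rho(x-\clip_rx)=(1+r/\rho)^d\,\mathsf b_{\rho+r}(x).
\]
This proves \eqref{eq:mixture}.

In particular, $k_t(x)$ is a non-increasing function of $\|x\|$, so $\bar k_t(x)=\sup_{\|u\|\le r_t}k_t(x+u)$. Comparing with \eqref{eq:kernels}, we get $\bar K_t(x,y)=\bar k_t(x-y)$ by induction. The upper bound of Proposition~\ref{prop:general} and the lower bound of Lemma~\ref{lem:steer} therefore both equal $\log\int\bar k_1=\log\E\Pi_1=\Lambda_d$. \qed

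\subsection{Proof of Theorem~\ref{thm:main}, part (ii)}

With nonlinear maps the kernels are no longer translation invariant, so we track a weaker property. For a kernel $K$ and $b>0$, let
\[
Q_bK(x,y)=\sup_{u\in\R^d}K(x+u,y)\,e^{-\|u\|^2/(2b)}.
\]
This is the Hopf--Lax operator in multiplicative form. The function $Q_bK$ is lower semicontinuous, hence measurable. We say that $K$ has \emph{type} $(C,s)$ if
\begin{equation}\label{eq:type}
\int Q_bK(x,y)\,\dd y\le C\Big(1+\frac bs\Big)^{d/2}\qquad\text{for all }x\in\R^d\text{ and all }b>0.
\end{equation}

\begin{lemma}\label{lem:type}
The kernel $(2\pi s)^{-d/2}e^{-\|y-x\|^2/(2s)}$ has type $(1,s)$. If $K$ has type $(C,s)$, then:
\begin{enumerate}
\item[(a)] $K(g(x),y)$ has type $(C,s)$ for every $1$-Lipschitz map $g$;
\item[(b)] $\sup_{\|v\|\le r}K(x+v,y)$ has type $\big(C(1+\delta/s)^{d/2}e^{r^2/(2\delta)},\,s+\delta\big)$ for every $\delta>0$;
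\item[(c)] $\E K(x+\tau N,y)$ has type $(C,s+\tau^2)$, where $N\sim\N(0,I_d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b,\delta>0$ we have
\begin{equation}\label{eq:infconv}
\min_{u+v=w}\Big(\frac{\|u\|^2}b+\frac{\|v\|^2}\delta\Big)=\frac{\|w\|^2}{b+\delta}.
\end{equation}
So $Q_b$ maps the Gaussian kernel to $(2\pi s)^{-d/2}e^{-\|y-x\|^2/(2(s+b))}$, whose integral is $(1+b/s)^{d/2}$.

In each part, let $K'$ denote the new kernel.

(a) Since $\|g(x+u)-g(x)\|\le\|u\|$, we have $Q_bK'(x,y)\le Q_bK(g(x),y)$.

(b) By \eqref{eq:infconv}, $Q_bK'\le e^{r^2/(2\delta)}Q_{b+\delta}K$. Moreover,
\[
1+\frac{b+\delta}s=\Big(1+\frac\delta s\Big)\Big(1+\frac b{s+\delta}\Big).
\]

(c) Fix $b>0$ and write $u=\sqrt b\,v$. Then
\begin{equation}\label{eq:before}
K'(x+u,y)e^{-\|u\|^2/(2b)}=(2\pi)^{-d/2}\int K(x+\sqrt b\,v+\tau z,y)\,e^{-(\|v\|^2+\|z\|^2)/2}\,\dd z.
\end{equation}
We rotate the variable $v$, which is maximized over, into the variable $z$, which is integrated. Let $\theta\in(0,\pi/2)$ satisfy $\tan\theta=\tau\sqrt b/(s+\tau^2)$, and put
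\begin{align*}
v'&=v\cos\theta-z\sin\theta,&\lambda&=\sqrt b\cos\theta-\tau\sin\theta=\frac{s\sqrt b\cos\theta}{s+\tau^2}>0,\\
z'&=v\sin\theta+z\cos\theta,&\mu&=\sqrt b\sin\theta+\tau\cos\theta.
\end{align*}
Then $\sqrt b\,v+\tau z=\lambda v'+\mu z'$ and $\|v\|^2+\|z\|^2=\|v'\|^2+\|z'\|^2$. The integrand in \eqref{eq:before} is therefore at most $Q_{\lambda^2}K(x+\mu z',y)\,e^{-\|z'\|^2/2}$. For fixed $v$ we have $\dd z=(\cos\theta)^{-d}\,\dd z'$. The resulting bound does not depend on $v$, so
\[
Q_bK'(x,y)\le(\cos\theta)^{-d}\,\E\,Q_{\lambda^2}K(x+\mu N,y).
\]
Integrating in $y$ and using \eqref{eq:type} gives
\[
\int Q_bK'(x,y)\,\dd y\le C\Big(\frac{1+\lambda^2/s}{\cos^2\theta}\Big)^{d/2}=C\Big(1+\frac{b\tau^2+bs}{(s+\tau^2)^2}\Big)^{d/2}=C\Big(1+\frac b{s+\tau^2}\Big)^{d/2}.\qedhere
\]
\end{proof}

Fix $\delta\in(0,\infty)^T$. The kernel $K_T$ has type $(1,s_T)$. Suppose $K_t$ has type $(C,s_t)$. By (b) and then (a), $\bar K_t$ has type $(C',s_t+\delta_t)$, where
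\[
C'=C(1+\delta_t/s_t)^{d/2}e^{r_t^2/(2\delta_t)}.
\]
By (c), $K_{t-1}$ has type $(C',s_{t-1})$. Consequently $\bar K_1$ has type $(e^{J_d(\delta)},s_1+\delta_1)$. Since $\bar K_1\le Q_b\bar K_1$, letting $b\to0$ gives $\int\bar K_1(x,y)\,\dd y\le e^{J_d(\delta)}$ for every $x$. Proposition~\ref{prop:general} now yields (ii). \qed

\subsection{Proof of Theorem~\ref{thm:main}, part (iii)}

Applying (ii) to the steering algorithm gives $\Lambda_d\le B_d$. For the other direction we change the law of the walk \eqref{eq:walk}.

\begin{lemma}\label{lem:tilt}
Let $D=d+2$ and $q_1,\dots,q_T>0$. Define positive numbers $m_t$ by
\begin{equation}\label{eq:m}
m_t^2=q_t^2\bar m_{t+1}^2+Dq_t\tau_t^2,\qquad\bar m_t=m_t+r_t,\qquad\bar m_{T+1}=0.
\end{equation}
Then
\begin{equation}\label{eq:tilt}
\Lambda_d\ge\sum_{t=1}^T\Big[d\log\Big(1+\frac{r_t}{m_t}\Big)-\frac{(1-q_t)^2\bar m_{t+1}^2}{2\tau_t^2}-\frac D2(q_t-1-\log q_t)\Big].
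\end{equation}
\end{lemma}

\begin{proof}
Let $\mathsf P$ be the law of $(Y_T,\dots,Y_1)$. Let $\mathsf Q$ be its law when the first equation in \eqref{eq:walk} is replaced by $Y_t=q_t\bar Y_{t+1}+\sqrt{q_t}\,\tau_tG_t$. Since $\|\bar Y_t\|=\|Y_t\|+r_t$, Minkowski's inequality and induction give $\E_{\mathsf Q}\|Y_t\|^2\le m_t^2$ and $\E_{\mathsf Q}\|\bar Y_t\|^2\le\bar m_t^2$. The chain rule for relative entropy then gives
\[
\mathrm{KL}(\mathsf Q\|\mathsf P)\le\sum_t\Big[\frac{(1-q_t)^2\bar m_{t+1}^2}{2\tau_t^2}+\frac D2(q_t-1-\log q_t)\Big].
\]
By Jensen's inequality, $\Lambda_d\ge\E_{\mathsf Q}\log\Pi_1-\mathrm{KL}(\mathsf Q\|\mathsf P)$. Finally, $\rho\mapsto\log(1+r_t/\rho)$ is convex and decreasing, so $\E_{\mathsf Q}\log(1+r_t/\|Y_t\|)\ge\log(1+r_t/m_t)$.
\end{proof}

For any $D>0$, let $H_D=\sum_t\log(1+r_t/m_t)$, where $m_t$ is given by \eqref{eq:m} with all $q_t=1$. Then
\begin{equation}\label{eq:H}
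\Lambda_d\ge dH_{d+2},\qquad B_d\le\Big(d+\frac D4\Big)H_D.
\end{equation}
The first inequality is a case of Lemma~\ref{lem:tilt}. For the second, take $\delta_t=r_t(2m_t+r_t)/D$. Then $s_t=m_t^2/D$ and $s_t+\delta_t=\bar m_t^2/D$. With $x=r_t/m_t$, the $t$-th term of $J_d(\delta)$ is
\[
d\log(1+x)+\frac D2\cdot\frac x{2+x}\le\Big(d+\frac D4\Big)\log(1+x).
\]
Setting $D=d+2$ in \eqref{eq:H} proves $\Lambda_d\ge\frac{4d}{5d+2}B_d$.

For the sharper comparison, let $\delta$ minimize $J_{d+2}$. In Appendix~\ref{app:dual} we choose $q$ so that \eqref{eq:tilt} becomes
\begin{equation}\label{eq:dual}
\Lambda_d\ge J_{d-2}(\delta).
\end{equation}
For $d\ge3$ we have $J_{d-2}\ge(1-2/d)J_d$ pointwise. Hence $\Lambda_d\ge B_{d-2}\ge(1-2/d)B_d$. For $d\le2$ the factor $1-2/d$ is not positive, and there is nothing more to prove. \qed

\begin{remark}
The same arguments cover other outputs. If several iterates are released, apply \eqref{eq:conditional} to each block of steps between releases and multiply the kernels. The leakage is then at most the sum of the bounds for the blocks, and blocks of length one recover Theorem~\ref{thm:IEG}. If $g_t$ is the identity, an average $\sum_t\alpha_tW_t$ with positive weights equals $W_0+\sum_t(\sum_{j\ge t}\alpha_j)(U_t+\xi_t)$. It is thus the last iterate of another process satisfying our assumptions. The upper bounds apply to it with $c_t=\sum_{j\ge t}\alpha_j$.
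\end{remark}

\section{Boundedness in $L_\infty$-Norm}

For coordinatewise bounded updates and Gaussian noise, the bound in \cite[Section 4]{IEG} is
\[
d\sum_t\log\big(1+\sqrt{2/\pi}\,\eta_tL/\sigma_t\big)=dM_1.
\]
It can be improved in the same way.

\begin{theorem}\label{thm:Linf}
Suppose Assumptions 1--3 hold with $p=\infty$, and $\xi_t\sim\N(0,\sigma_t^2I_d)$. In the linear case, the largest possible value of $\ml{S}{W_T}$ is $d\Lambda_1$. For arbitrary $\gamma_t$-Lipschitz maps, $\ml{S}{W_T}\le dB_1\le\frac74d\Lambda_1$.
\end{theorem}

Under the conditions of Corollary~\ref{cor:closed}(b), the worst case is therefore of order $d\log(1+\sqrt\kappa)$.

\begin{proof}
In the linear case, both the noise and the constraint on $u$ in \eqref{eq:kernels} are products over coordinates. So $\bar K_1$ is a product of $d$ one-dimensional kernels, each with integral $e^{\Lambda_1}$, and Proposition~\ref{prop:general} gives the upper bound. To attain it, clip each coordinate separately in the steering algorithm. The function $f^y(y)$ in the proof of Lemma~\ref{lem:steer} then factorizes and has integral $e^{d\Lambda_1}$.

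In general, $\|U_t\|_2\le\sqrt d\,r_t$. Replacing $r_t$ by $\sqrt d\,r_t$ turns $J_d$ into $dJ_1$, so Theorem~\ref{thm:main}(ii) and (iii) give the last claim.
\end{proof}

\section{Other Noise Distributions}

Following \cite{IEG}, we ask how much the leakage can be reduced by choosing the noise subject to a variance constraint. For $L_2$-bounded updates in high dimension, the gain is at most about a factor of $5/4$.

\begin{theorem}\label{thm:noise}
Let $\xi_1,\dots,\xi_T$ be independent and centered, with arbitrary laws satisfying $\E\|\xi_t\|^2\le d\sigma_t^2$. Then the steering algorithm satisfies
\[
\ml{S}{W_T}\ge\frac45\Big(1-\frac1d\Big)B_d.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:H} with $D=d$, it suffices to prove $\ml{S}{W_T}\ge(d-1)H_d$. Adding independent $\N(0,\epsilon I_d)$ noise to $\xi_T$ is a post-processing of $W_T$, and $H_d$ is continuous in $\tau_T^2$. We may therefore assume that $\xi_T$ has a bounded continuous density, and use Lemma~\ref{lem:steer}.

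The map $x\mapsto(1+r/\|x\|)x$ sends $\R^d\setminus\{0\}$ bijectively onto $\{\|x\|>r\}$, with Jacobian $(1+r/\|x\|)^{d-1}$. So for measurable $h\ge0$,
\begin{align*}
\int h\,\bar k_t&\ge\int h\Big(\Big(1+\frac{r_t}{\|x\|}\Big)x\Big)\Big(1+\frac{r_t}{\|x\|}\Big)^{d-1}k_t(x)\,\dd x,\\
\int h\,k_{t-1}&=\int\E[h(x-\xi_{t-1})]\,\bar k_t(x)\,\dd x.
\end{align*}
Let $Y_t'$ be the walk \eqref{eq:walk}, run in $\R^d$ with $-\xi_t$ in place of $\tau_tG_t$. Each $Y_t'$ has a density, and that of $Y_T'$ is $k_T$. Applying the two relations alternately, starting from $t=1$ and $h=1$, gives
\[
\int\bar k_1\ge\E\prod_t\Big(1+\frac{r_t}{\|Y_t'\|}\Big)^{d-1}.
\]
As in Lemma~\ref{lem:tilt}, $\E\|Y_t'\|^2\le m_t^2$, now with $D=d$ and all $q_t=1$. Two applications of Jensen's inequality yield $\log\int\bar k_1\ge(d-1)H_d$.
\end{proof}

\appendix

\section{Proof of equation~\eqref{eq:dual}}\label{app:dual}

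Let $D=d+2$. Since $s_t\le\Sigma_1^2+\sum_{j>t}\delta_j$, telescoping gives
\[
\sum_t\log(1+\delta_t/s_t)\ge\log\Big(1+\Sigma_1^{-2}\sum_t\delta_t\Big).
\]
Thus $J_D\to\infty$ whenever some $\delta_t$ tends to $0$ or to $\infty$, and a minimizer $\delta\in(0,\infty)^T$ exists.

Put $\bar s_t=s_t+\delta_t$ and $\bar s_{T+1}=0$, so that $s_t=\bar s_{t+1}+\tau_t^2$. With $v_t=r_t/\delta_t$, the equation $\partial J_D/\partial\delta_t=0$ reads
\[
v_t^2=D\Big(\sum_{j\le t}\frac1{\bar s_j}-\sum_{j<t}\frac1{s_j}\Big).
\]
Let $a_t=\bar s_tv_t^2$ for $t\le T$, and let $a_{T+1}=D$. The first equation gives $a_1=D$. Subtracting consecutive equations gives
\begin{equation}\label{eq:stationary}
a_{t+1}=\bar s_{t+1}v_t^2+\frac{D\tau_t^2}{s_t}
\end{equation}
for $t<T$. This also holds for $t=T$, where both sides equal $D$.

Choose $q_t=s_tv_t^2/a_{t+1}$. We claim that \eqref{eq:m} is solved by $m_t=s_tv_t$ and $\bar m_t^2=\bar s_ta_t$. The latter identity holds at $T+1$. If it holds at $t+1$, then by \eqref{eq:stationary},
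\[
m_t^2=q_t\big(\bar s_{t+1}s_tv_t^2+D\tau_t^2\big)=q_ts_ta_{t+1}=s_t^2v_t^2.
\]
So $\bar m_t=s_tv_t+\delta_tv_t=\bar s_tv_t$, which proves the claim. In particular, $1+r_t/m_t=\bar s_t/s_t$.

Next, put
\[
e_t=(1-q_t)a_{t+1}=a_{t+1}-s_tv_t^2=\tau_t^2\Big(\frac D{s_t}-v_t^2\Big).
\]
Using \eqref{eq:stationary} again,
\[
\frac{(1-q_t)^2\bar m_{t+1}^2}{\tau_t^2}+D(q_t-1)=(1-q_t)\Big(\frac{\bar s_{t+1}e_t}{\tau_t^2}-D\Big)=-(1-q_t)a_{t+1}=-e_t.
\]
We have $e_t=a_{t+1}-a_t+r_t^2/\delta_t$ and $q_t=(s_t/\bar s_t)(a_t/a_{t+1})$. Since $a_1=a_{T+1}$, it follows that
\[
\sum_te_t=\sum_t\frac{r_t^2}{\delta_t},\qquad\sum_t\log q_t=-\sum_t\log\frac{\bar s_t}{s_t}.
\]
The right-hand side of \eqref{eq:tilt} therefore equals
\[
\Big(d-\frac D2\Big)\sum_t\log\frac{\bar s_t}{s_t}+\sum_t\frac{r_t^2}{2\delta_t}=J_{d-2}(\delta),
\]
as required. \qed

\section{Proof of Corollary~\ref{cor:closed}}\label{app:closed}

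Throughout, $D=d+2$.

\paragraph{Part (a).}
Take all $q_t=1$ in \eqref{eq:m}. Backward induction gives
\[
\sqrt{D\Sigma_t^2+R_{t+1}^2}\le m_t\le\sqrt D\,\Sigma_t+R_{t+1}.
\]
Both are equalities at $t=T$. For $t<T$, the upper bound follows from the triangle inequality for the planar vector $(\bar m_{t+1},\sqrt D\tau_t)$. For the lower bound, $m_{t+1}\ge R_{t+2}$ implies
\[
\bar m_{t+1}^2\ge D\Sigma_{t+1}^2+R_{t+2}^2+2R_{t+2}r_{t+1}+r_{t+1}^2=D\Sigma_{t+1}^2+R_{t+1}^2.
\]
The two bounds on $m_t$ differ by a factor of at most $\sqrt2$, so $A_d\le dH_D\le\sqrt2A_d$. By \eqref{eq:H}, $A_d\le\Lambda_d$ and $B_d\le\frac74dH_D\le\frac52A_d$.

\paragraph{Part (b).}
Replacing $\Sigma_t$ by $\Sigma_1$ in $A_d$ can only decrease it, and the sum then telescopes to $d\log(1+\sqrt{\kappa/D})$. This gives the lower bound.

Both $B_d$ and $\kappa$ are unchanged when all $r_t$ and $\tau_t$ are multiplied by a common factor. So we may assume $\Sigma_1^2=R_1/\sqrt d$. Put $x_t=R_t/\sqrt d$, so that $0=x_{T+1}<\dots<x_1=\kappa/d$. The hypotheses imply that $\tau_t^2/r_t=c_t\sigma_t^2/(\eta_tL)$ is non-decreasing in $t$. Hence $\Sigma_t^2/R_t\ge\Sigma_1^2/R_1$, that is, $\Sigma_t^2\ge x_t$.

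Let $\psi$ be positive and integrable on $(0,x_1)$, let $\Psi(x)=\int_0^x\psi$, and take $\delta_t=\Psi(x_t)-\Psi(x_{t+1})$. Then $s_t=\Sigma_t^2+\Psi(x_{t+1})$, so
\[
\log\Big(1+\frac{\delta_t}{s_t}\Big)=\int_{x_{t+1}}^{x_t}\frac{\psi(x)\,\dd x}{\Sigma_t^2+\Psi(x)}\le\int_{x_{t+1}}^{x_t}\frac{\psi(x)\,\dd x}{x+\Psi(x)}.
\]
By the Cauchy--Schwarz inequality, $r_t^2/\delta_t\le d\int_{x_{t+1}}^{x_t}\dd x/\psi(x)$. Therefore
\begin{equation}\label{eq:integral}
B_d\le\frac d2\int_0^{x_1}\Big(\frac{\psi(x)}{x+\Psi(x)}+\frac1{\psi(x)}\Big)\dd x.
\end{equation}
The choice $\psi(x)=\sqrt x$ gives $B_d\le2d\sqrt{x_1}=2\sqrt{d\kappa}$. If $x_1\le1$, this is at most $2d\log(1+3\sqrt{x_1})$.

If $x_1>1$, take $\psi(x)=\sqrt x$ for $x\le\frac14$ and $\psi(x)=x_1-\frac14$ afterwards. The first interval contributes at most $d$ to \eqref{eq:integral}. On the second, $x+\Psi(x)\ge\frac14+(x_1-\frac14)(x-\frac14)$. Using $2e^{3/2}<9$, we obtain
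\begin{align*}
B_d&\le d+\frac d2\Big[\log\big(1+4(x_1-\tfrac14)^2\big)+1\Big]\\
&\le\frac{3d}2+d\log(2x_1)\le d\log(9x_1)\le2d\log(1+3\sqrt{x_1}).
\end{align*}

\paragraph{Part (c).}
Take $\gamma_t=1$ and constant $\eta_t,\sigma_t$, and let $\alpha=\sqrt{\kappa/(DT)}$. Since $\log(1+x)\ge x/(1+x)$, part (a) gives
\[
\Lambda_d\ge d\sum_{j=1}^T\frac\alpha{\sqrt j+\alpha j}\ge d\int_1^T\frac{\alpha\,\dd x}{\sqrt x+\alpha x}=2d\log\frac{1+\sqrt{\kappa/D}}{1+\alpha}.
\]
As $T\to\infty$ with $\kappa$ fixed, the right-hand side tends to $2d\log(1+\sqrt{\kappa/(d+2)})$. Its ratio to $2\sqrt{d\kappa}$ tends to $1$ as $d\to\infty$. Its ratio to $2d\log(1+3\sqrt{\kappa/d})$ tends to $1$ as $\kappa\to\infty$. \qed

\end{document}
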